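\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{pilot}{Pilot Example}
\newtheorem{remark}{Remark}
\newenvironment{named}[1]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\size}{\mathrm{size}}

\begin{document}
\begin{center}
{\Large\bf The Cost of Locating the Binding Inequality\\[4pt]
in Tests of Non-Identifying Restrictions}
\vskip15pt Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how closely a valid test of an incomplete model can approach the local power of a test that is told which inequality binds. In a model with one censored scalar variable, a bounded density and an isolated contact point with known separation exponent $\eta\in(0,1)$, the minimax loss of power is $n^{-\eta/(4-2\eta)}(\ln n)^{-1/(2-\eta)}$, up to a power of $\ln\ln n$. For quadratic separation this is $n^{-1/6}(\ln n)^{-2/3}$. In the same model, the bootstrap test of Galichon and Henry (2009) loses at least a multiple of $n^{-\eta/4}$ under every admissible choice of its tuning parameter. A split sample test attains the optimal power of $n$ for any structure and any Vapnik-Chervonenkis class of inequalities, under the analogous isolated contact condition.
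\end{abstract}

\noindent{\scriptsize JEL Classification: C12, C14, C52}

\section*{Introduction}

Models with multiple equilibria or censored outcomes restrict the distribution of the observable variables through inequalities, and a continuous outcome gives rise to a continuum of them. At a parameter value on the edge of the identified set, often only one holds with equality. An analyst who knew which one could use a binomial test. An analyst who does not must find it in the data, and must still control size in case many inequalities bind. Any power lost in this search is an increase in the probability that the confidence region retains a parameter value outside the identified set.

Galichon and Henry (2009), hereafter GH, deal with the search by filtering. They compare a generalized Kolmogorov-Smirnov statistic with a bootstrap quantile computed from the inequalities whose empirical slack is at most $h_n$. Their limit theory is the same for a wide range of sequences $h_n$. Their simulations show rejection rates that are sensitive to this choice, and they leave its optimal rate open. Two questions follow. How much can be gained by tuning the filter? And how much can be gained by any other method?

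We answer both when the contact is isolated. The answer depends on the exponent $\eta$ in GH's separation assumption, under which inequalities with slack $h$ lie within a distance of order $h^\eta$ of a binding one. Let
\begin{equation}\label{rate}
r_n=n^{-\eta/(4-2\eta)}(\ln n)^{-1/(2-\eta)} .
\end{equation}
In a one-sided version of GH's example of jobs and skills, with bounded density, every test of level $\alpha$ falls short of the informed binomial test by a multiple of $r_n$ at some local alternative. For known $\eta$ and a known density bound, we construct a test of level $\alpha$ that never falls short by more than a multiple of $r_n(\ln\ln n)^{10}$. Both exponents in (\ref{rate}) are therefore exact. The filtered test loses at least a multiple of $h_n^{\eta/2}$. Since $h_n$ must dominate $n^{-1/2}$, no tuning reaches the optimal power of $n$. For an ordinary tangency ($\eta=1/2$), the optimal power of $n$ is $n^{-1/6}$ and the filter cannot do better than $n^{-1/8}$.

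The test that attains the logarithmic factor is a theoretical device. A much simpler one comes within $(\ln n)^2$ of the bound. It applies to any structure with an isolated contact, and to GH's collection of sets in any fixed dimension.

Section~1 sets out the framework, defines the loss of power and discusses earlier work. Section~2 gives the lower bound for all tests, the lower bound for the filtered test, and the two constructions. A short conclusion follows, and the proofs are in the appendix.

\section{Structures with an isolated contact}

\subsection{Description of the framework}

An observable variable $Y$ with unknown law $P$ and a latent variable $U$ with given law $\nu$ are linked by the restriction $U\in\Gamma(Y)$. The structure $(P,\Gamma,\nu)$ is \emph{internally consistent} if some joint law with marginals $P$ and $\nu$ satisfies the restriction almost surely. Write
\[
v(A)=\nu(\Gamma(A)),\qquad D(A)=P(A)-v(A).
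\]
Internal consistency implies $D(A)\le0$ for all measurable $A$, and proposition~1 of GH gives the converse. Confidence regions are obtained by testing one parameter value at a time, so we hold $\Gamma$ and $\nu$ fixed.

A test $\phi$ is a possibly randomized function of an i.i.d.\ sample $Y_1,\ldots,Y_n$. Its size, $\size(\phi)$, is the supremum of $\E_P\phi$ over all internally consistent $P$. We fix $\alpha\in(0,1/2)$, write $\Phi$ for the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

The inequalities examined are indexed by a Vapnik-Chervonenkis (VC) class $\C$. GH use products of a set of discrete outcomes with a lower orthant, and their complements. This is a VC class when the discrete outcomes are finite in number.

\begin{pilot}
Let $Y$ take values in $[0,1]$, let $\nu$ be uniform on $[0,1]$, and let $\Gamma(y)=[0,y]$, so that $Y$ is an upper bound on $U$. This is GH's second pilot example with a single skill bound, in the scale that makes skills uniform. With $F$ the distribution function of $Y$, the structure is internally consistent if and only if
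\[
D(y):=F(y)-y\le0\quad\mbox{for all }y\in[0,1].
\]
The class $\C$ consists of the intervals $[0,y]$ and their complements.
\end{pilot}

\subsection{Loss of power}

The empty set and the whole space bind trivially. To stay away from them, we look for the contact in $\C_0=\{A\in\C:1/4\le v(A)\le3/4\}$. Fix $\eta\in(0,1)$ and $\delta\ge0$.

\begin{assumption}\label{contact}
Some $A_0\in\C_0$ maximizes $D$ over $\C$, with $D(A_0)=\delta/\sqrt n$, and
\[
P(A\triangle A_0)\le K\,[D(A_0)-D(A)]^\eta\quad\mbox{for all }A\in\C_0 .
\]
\end{assumption}

\begin{remark}
This adapts assumption~1 of GH to a single contact and to local alternatives. GH measure distance in the Hausdorff metric. They also require each nearly binding set to contain a nearby binding one. We drop that requirement, since it excludes isolated interior contacts in the pilot example. Assumption~\ref{contact} describes only the laws at which power is evaluated. Size is always taken over the whole null hypothesis.
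\end{remark}

Let $\sigma(A)^2=v(A)(1-v(A))$. By the Berry-Esseen theorem, the exact binomial test of $P(A_0)\le v(A_0)$ has power $\beta(P)+O(n^{-1/2})$, where
\[
\beta(P)=\Phi\big(\delta/\sigma(A_0)-z_\alpha\big).
\]

\begin{definition}
The loss of a test $\phi$ at $P$ is $\beta(P)-\E_P\phi$.
\end{definition}

For $\delta>0$, a small loss $\rho$ is what the informed analyst would incur by discarding a fraction of order $\rho$ of the sample. Thus $n\rho$ is, in order of magnitude, the deficiency of Hodges and Lehmann (1970).

\begin{named}{Pilot example 1 continued}
Put $\gamma=1/\eta$, and fix $B\ge2$ and $0<c_0\le1/8$. Let $\mathcal P_n(\delta)$ be the set of laws with a density bounded by $B$ such that $D$ attains its maximum $\delta/\sqrt n$ at some $y_0\in[1/4,3/4]$, and
\begin{equation}\label{margin}
D(y_0)-D(y)\ge c_0|y-y_0|^\gamma\quad\mbox{for }y\in[1/4,3/4].
\end{equation}
These laws satisfy assumption~\ref{contact} with $K=Bc_0^{-\eta}$. We write $R_n(\phi)$ for the supremum of the loss of $\phi$ over $\mathcal P_n(\delta)$.
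\end{named}

\subsection{Review of the literature}

Besides GH, methods that estimate the binding inequalities include Andrews and Soares (2010), Linton, Song and Whang (2010), Andrews and Shi (2013), Chernozhukov, Lee and Rosen (2013) and Chernozhukov, Chetverikov and Kato (2019). Power comparisons in this literature, as in Armstrong (2015) and Chetverikov (2018), concern limiting local power or the rate at which alternatives can be detected. Such criteria do not distinguish between tests whose loss tends to zero. Bugni (2010) gives rates for coverage errors with finitely many inequalities. Hirano and Porter (2012) rule out locally asymptotically unbiased estimation of a maximum at a tie. We know of no earlier lower bound, valid for all tests, on the rate at which the loss vanishes at an isolated contact.

The exponent $1/6$ is familiar as a property of one particular statistic. The maximum of a random walk with a curved mean has a correction of relative order $n^{-1/6}$ (Daniels and Skyrme, 1985; see also Kim and Pollard, 1990). That fact leaves open whether a bias correction or a different statistic could remove the term. Our results show that, under (\ref{margin}) with $\eta=1/2$, it can be reduced by a factor of about $(\ln n)^{2/3}$ and no more.

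Several of our tools are borrowed. Assumption~\ref{contact} is a margin condition in the sense of Mammen and Tsybakov (1999). Choosing a maximizer on one part of the sample and evaluating it on another is standard; see Luedtke and van der Laan (2016). Lower bounds from priors with equal moments are due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and Kania et al.\ (2025) is a recent study of related testing problems. The replacement of $n$ by $n\ln n$ is known in the estimation of nonsmooth additive functionals (Jiao et al., 2015; Wu and Yang, 2016). Kernels with compactly supported Fourier transform come from deconvolution (Stefanski and Carroll, 1990). Two steps are specific to this paper. One turns a moment matching bound into a second order bound on power. The other simulates, without bias, an adaptive search that is more accurate than the sample would allow.

\section{Bounds on the loss of power}

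Below, $c$ and $C$ are positive constants. They, and the meaning of ``$n$ large'', may depend on $\alpha,\eta,\delta,B,c_0,K$ and the VC index of $\C$, but not on $P$ or on the test.

\subsection{A lower bound for all tests}

\begin{theorem}\label{lower}
Consider the pilot example with $\delta>0$.
\begin{itemize}
\item[(i)] For $n$ large, every test $\phi$ satisfies $\max\{\size(\phi)-\alpha,\;R_n(\phi)\}\ge c\,r_n$.
\item[(ii)] Let $\eta=1/2$, and restrict $\mathcal P_n(\delta)$ to laws such that, on $[1/4,3/4]$, $D$ is concave and $(y-y_0)^2/8\le D(y_0)-D(y)\le(y-y_0)^2$. Then the same bound holds with $n^{-1/6}(\ln n)^{-4/3}$ in place of $r_n$.
\end{itemize}
\end{theorem}

The theorem covers tests that are only asymptotically valid: they must lose power or overreject by the stated amount. Part (ii) shows that the exponent $1/6$ already arises at regular tangencies.

The idea is as follows. Observations far from the contact measure the general height of $D$ around it. Only nearby observations can tell how far the peak rises above that height. We construct two random shapes for the peak that generate almost the same nearby data but have different average rises. A test that is valid for the lower one must forgo the difference when it faces the higher one.

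\subsection{The filtered bootstrap test}

The feasible test of GH uses the class $\C_n$ of intervals $[0,Y_i]$ and their complements. Let $P_n$ be the empirical law and $P^*$ that of a bootstrap sample. The test rejects when $\hat T_n=\sqrt n\max_{A\in\C_n}[P_n(A)-v(A)]$ exceeds $c_*^\alpha$, the $1-\alpha$ bootstrap quantile of
\[
\max\big\{\sqrt n\,[P^*(A)-P_n(A)]:\ A\in\C_n,\ P_n(A)\ge v(A)-h_n\big\}.
\]

\begin{theorem}\label{filter}
In the pilot example, let $\delta\ge0$, $h_n\to0$ and $\sqrt n\,h_n\to\infty$. For $n$ large (depending also on the sequence $h_n$), the law with
\[
D(y)=4y(1-y)\big(\delta/\sqrt n-|y-1/2|^\gamma/4\big)
\]
belongs to $\mathcal P_n(\delta)$, and the loss of the filtered test at this law is at least $c\,h_n^{\eta/2}\ge c\,n^{-\eta/4}$.
\end{theorem}

\begin{remark}
The conditions on $h_n$ cover all sequences allowed by assumption~2 of GH, and the sequence $\sqrt{\ln\ln n/n}$ used in their simulations. Take $\eta=1/2$. With $h_n=1/\ln n$, the test wastes the equivalent of at least $cn/(\ln n)^{1/4}$ observations. With any admissible tuning it wastes at least $cn^{7/8}$. The unavoidable waste is about $n^{5/6}/(\ln n)^{2/3}$. At $\delta=0$, the theorem bounds the speed at which the rejection probability on the boundary can approach $\alpha$.
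\end{remark}

\subsection{Tests that attain the bound}

The filter pays for the fluctuations of the empirical process over all the sets it retains. The test in table~\ref{split} evaluates a single set, chosen with other observations. Splitting the sample in two would normally double the variance. The bracketed term in step~3 is a control variate that undoes this.

\begin{table}[ht]
\caption{\bf The split sample test}\label{split}
\begin{center}
\fbox{\begin{minipage}{5.4in}\small
\begin{enumerate}
\item Divide the sample into a preliminary part of size $n_0=nr_n+O(1)$ and two parts of equal size $m$, with empirical laws $P^{(0)},P^{(1)},P^{(2)}$. Let $A_1$ maximize $P^{(0)}(A)-v(A)$ over $\C_0$.
\item Let $A_2$ maximize $P^{(1)}(A)-v(A)$ over the sets $A\in\C_0$ with $P^{(1)}(A\triangle A_1)\le r_n$ and $|v(A)-v(A_1)|\le r_n$. In both steps, maximization to within $1/n$ is enough.
\item Reject if
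\[
\sqrt{2m}\,\Big\{P^{(2)}(A_2)-v(A_2)+\tfrac12\big[P^{(1)}(A_1)-P^{(2)}(A_1)\big]\Big\}>\sigma(A_1)z_\alpha+r_n\ln n .
\]
\end{enumerate}
\end{minipage}}
\end{center}
\end{table}

\begin{theorem}\label{general}
Let $(\Gamma,\nu)$ be arbitrary and let $\C$ be a VC class with $\C_0$ nonempty. For $n$ large, the test in table~\ref{split} has size at most $\alpha$, and its loss is at most $Cr_n(\ln n)^2$ at every $P$ that satisfies assumption~\ref{contact}.
\end{theorem}

The main source of loss in this test is the error in the choice of $A_2$. To reach $r_n$, the choice must be about as accurate as if the sample had size $n\ln n$. We do not make such a choice. Instead, we build a random \emph{signed} measure on the candidate sets whose expectation is the law of that choice. Its total variation is large, but it multiplies only small local increments, so that it has a negligible effect on the variance of the statistic.

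\begin{theorem}\label{sharp}
In the pilot example there are tests $\phi_n$, depending only on $\alpha$, $\eta$ and $B$, such that for each $\delta\ge0$ and $n$ large,
\[
\size(\phi_n)\le\alpha\qquad\mbox{and}\qquad R_n(\phi_n)\le C\,r_n(\ln\ln n)^{10}.
\]
Hence, for $\delta>0$ and $n$ large,
\[
c\,r_n\ \le\ \inf_{\size(\phi)\le\alpha}R_n(\phi)\ \le\ C\,r_n(\ln\ln n)^{10}.
\]
\end{theorem}

\section*{Conclusion}

At an isolated contact, not knowing the binding inequality has a second order cost, and this cost vanishes slowly. In the scalar censoring model we have determined its minimax order up to a power of $\ln\ln n$. Tuning the filter of GH cannot reach it. A split sample test reaches it up to logarithms in any structure, for a VC class of inequalities.

Both of our tests use the value of $\eta$ and are designed for a single contact away from the trivial sets. We make no claim about their power elsewhere, or about their behavior in samples of moderate size. Adaptation to $\eta$ and the exact power of $\ln\ln n$ remain open.

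\section*{Appendix}

\subsection*{Additional definitions}

Put $L=\ln n$, $\ell=\ln\ln n$, $\varepsilon_n=(nL)^{-1/(2-\eta)}$ and $w_n=\varepsilon_n^\eta$. Then
\[
\varepsilon_n=w_n^\gamma=\sqrt{w_n/(nL)},\qquad r_n=\sqrt n\,\varepsilon_n=\sqrt{w_n/L}.
\]
Since $\eta<1$, both $nw_n$ and $\sqrt n\,r_n$ grow like positive powers of $n$. We make the usual measurability conventions for suprema and maximizers over $\C$.

We use the VC inequality for relative deviations (Boucheron, Bousquet and Lugosi, 2005, section~5.1) in the following form. Let $\hat P$ be the empirical law of $\kappa\in[\sqrt n,n]$ observations. With probability at least $1-n^{-2}$,
\begin{equation}\label{vc}
|\hat P(A)-P(A)|\le C\big(\sqrt{P(A)L/\kappa}+L/\kappa\big)
\end{equation}
for all $A$ in a given VC class. We apply this to intervals, and to differences and symmetric differences of members of $\C$. Conditioning on the number of points shows that it also holds for $\hat P=N/\kappa$, where $N$ is a Poisson process with intensity $\kappa P$.

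Suppose assumption~\ref{contact} and (\ref{vc}) hold, and let $A$ maximize $\hat P-v$, to within $1/n$, over a subfamily of $\C_0$ containing $A_0$. Then $x=D(A_0)-D(A)$ satisfies $x\le C(\sqrt{x^\eta L/\kappa}+L/\kappa)$, so that
\begin{equation}\label{erm}
D(A_0)-D(A)\le C(L/\kappa)^{1/(2-\eta)},\qquad P(A\triangle A_0)\le C(L/\kappa)^{\eta/(2-\eta)}.
\end{equation}
Under (\ref{margin}), the second bound also holds for $|y-y_0|$ when $A=[0,y]$.

Finally, $r_n=n^{-b+o(1)}$ with $b=\eta/(4-2\eta)<1/2$, and $2b(1-b)>b$. So there is $\iota>0$, depending only on $\eta$, such that for $n$ large
\begin{equation}\label{prelim}
\big(L/(nr_n)\big)^{\eta/(2-\eta)}\le n^{-2\iota}r_n .
\end{equation}

\subsection*{Proofs of results in the main text}

\begin{named}{Proof of theorem \ref{lower}:}
Both parts use the same scheme. Let $m=\lceil L\rceil$, let $w>0$ satisfy $wL\to0$ and $nw/L\to\infty$, and put $I=[1/2-2w,1/2+2w]$. We shall choose:
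\begin{itemize}
\item a distribution function $F_0(y)=y+D_0(y)$ with density $f_0\in[1/2,3/2]$, such that $D_0\le0$ and $\max_ID_0=0$;
\item a Lipschitz function $\psi$ that vanishes outside $I$, with $|\psi'|\le1/w$;
\item a number $T\le\sqrt{mw/n}/8$ such that $h(t):=\max_I(D_0+t\psi)\ge0$ for $|t|\le T$.
\end{itemize}
Let $p_-$ and $p_+$ be the masses that $F_0$ puts to the left and to the right of $I$. Both are $1/2+O(w)$. Let $\chi$ equal $F_0/p_-$ to the left of $I$, one on $I$, and $(1-F_0)/p_+$ to the right. Define
\[
F_{t,u}=F_0+t\psi+u\chi .
\]
For $|t|\le T$, $u=O(n^{-1/2})$ and $n$ large, this is a distribution function with density in $[1/4,2]$, because $T/w\to0$. Note that $h(t)\le2T=o(n^{-1/2})$.

Let $P_t^0$ correspond to $u=-h(t)\le0$. It is internally consistent. Let $P_t^1$ correspond to $u=\delta/\sqrt n-h(t)>0$. Its function $D$ has maximum $\delta/\sqrt n$, attained in $I$, so that $\beta(P^1_t)=\Phi(2\delta-z_\alpha)+O(w)$. By lemma~\ref{reduction} below, it remains to find priors on $[-T,T]$ with equal moments and different means of $h$, such that $P_t^1$ is in the required class for all $t$ in the support of the second prior.

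\smallskip
(i) Let $w=aw_n$ for a small constant $a$, let $T=\sqrt{mw/n}/8$, and put $y_\pm=1/2\pm w$. Take
\[
D_0(y)=-\tfrac12\,\mathrm{dist}\big(y,\{0,y_-,y_+,1\}\big).
\]
Let $\psi$ interpolate linearly the values $0,-1,1,0$ at $1/2-2w,\,y_-,\,y_+,\,1/2+2w$. Then $h(t)=|t|$. Take the first pair of priors of lemma~\ref{priors}, dilated by $T$. The means of $h$ differ by at least $T/(10m)\ge c\,\varepsilon_n$. On the support of $\mu_1$ we have $|t|\ge T/(2m)\ge\sqrt a\,\varepsilon_n/32$.

We check (\ref{margin}) for such a $t>0$, the case $t<0$ being symmetric. Here $y_0=y_+$. Since $u>0$ and $\chi\le1$, for $y\in[1/4,3/4]$,
\[
D(y_0)-D(y)\ge\tfrac12\,\mathrm{dist}(y,\{y_-,y_+\})+t\,(1-\psi(y)).
\]
If $y\ge1/2$ or $|y-y_-|\ge2w$, the first term is at least $|y-y_0|/4\ge c_0|y-y_0|^\gamma$. Otherwise $\psi(y)\le0$ and $|y-y_0|\le4w$. The second term is then at least $\sqrt a\,\varepsilon_n/32$, which exceeds $c_0(4w)^\gamma=c_0(4a)^\gamma\varepsilon_n$ for $a$ small. So $P_t^1\in\mathcal P_n(\delta)$. Since $wL+L/\sqrt n=o(r_n)$, lemma~\ref{reduction} gives (i).

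\smallskip
(ii) Let $w=(L/n)^{1/3}$, $T=aw^2$ with $a\le1/8$, and $x=y-1/2$. Take $D_0=-x^2/4$ for $0\le x\le1/4$ and $D_0=-x^2/2$ for $-1/4\le x\le0$, and interpolate linearly to zero at $y=0$ and $y=1$. Let $\psi(y)=\psi_1(x/w)$, where $\psi_1$ is a fixed smooth function with $|\psi_1'|\le1$, equal to the identity on $[-1/2,1/2]$ and to zero outside $[-2,2]$.

For $a$ small, the second derivative of $D_0+t\psi$ lies in $[-5/4,-1/4]$ almost everywhere on $[1/4,3/4]$. The maximum is at $x=2t/w$ if $t\ge0$ and at $x=t/w$ if $t\le0$, whence
\[
h(t)=\frac{3t^2+t|t|}{4w^2}.
\]
Adding $u\chi$ with $0<u=O(n^{-1/2})$ preserves concavity on $[1/4,3/4]$, since $\chi$ has two concave kinks and a bounded second derivative elsewhere on that interval. Moreover $u(1-\chi(y))$ is nonnegative, vanishes on $I$, and is at most $Cn^{-1/2}|x|=o(1)(y-y_0)^2$ outside $I$. So every $P_t^1$ lies in the restricted class.

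Take the second pair of priors of lemma~\ref{priors}, dilated by $T/2$. Their second moments agree, so the means of $h$ differ by at least $cw^2/m^2$. Since $\sqrt n\,w^2/L^2=n^{-1/6}L^{-4/3}$ dominates $wL+L/\sqrt n$, lemma~\ref{reduction} gives (ii). \qed
\end{named}

\begin{lemma}\label{reduction}
In the scheme above, let $\mu_0,\mu_1$ be probabilities on $[-T,T]$ with equal moments up to order $2m$, and let $g=\int h\,d(\mu_1-\mu_0)\ge0$. Put $\lambda=\exp(2\delta z_\alpha-2\delta^2)$. For $n$ large, every test $\phi$ satisfies
\[
\lambda\Big[\int\E_{P_t^0}\phi\,d\mu_0-\alpha\Big]+\Big[\Phi(2\delta-z_\alpha)-\int\E_{P^1_t}\phi\,d\mu_1\Big]\ge c\sqrt n\,g-C\big(wL+L/\sqrt n\big).
\]
\end{lemma}

\begin{named}{Proof of lemma \ref{reduction}:}
Distances between laws are in total variation.

\smallskip
[a] \emph{Reduction to a product experiment.} Observe a Poisson number of points with mean $n'=n+\sqrt nL$. There are at least $n$ of them with probability $1-O(1/n)$, and we apply $\phi$ to $n$ of them chosen at random.

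The configuration $X$ of the points in $I$ has a law $M_t$ that does not depend on $u$. The numbers of points to the left and right of $I$ are independent of $X$ and of each other. They are Poisson with means $n'(p_-+u)$ and $n'(p_+-u)$. Given these numbers, the positions of those points have a law free of $(t,u)$.

By the local limit theorem, a Poisson variable with mean $\theta$ is within $O(\theta^{-1/2})$ of a rounded $N(\theta,\theta)$ variable. Replacing both variances by $n/2$ costs a further $O(w+L/\sqrt n)$. The difference of the two normal variables is then sufficient for $u$. After centering and division by $\sqrt n$, it has law $N(2un'/\sqrt n,1)$, which is within $O(L/\sqrt n)$ of $N(2\sqrt n\,u,1)$. Hence, up to an error $O(w+L/\sqrt n)$, we may regard $\phi$ as a test in the experiment $M_t\otimes N(2\sqrt n\,u,1)$.

\smallskip
[b] \emph{The two laws of $X$ nearly coincide.} Let $\bar M_i=\int M_t\,d\mu_i$ and $J=\int\psi'^2/f_0\le8/w$. The inner product of $dM_t/dM_0$ and $dM_{t'}/dM_0$ in $L^2(M_0)$ is $\exp(n'Jtt')$, and $n'JT^2\le m/4$. Expanding the exponential,
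\[
\Big\|\frac{d\bar M_1}{dM_0}-\frac{d\bar M_0}{dM_0}\Big\|^2
=\sum_{j>2m}\frac{(n'J)^j}{j!}\Big(\int t^j\,d(\mu_1-\mu_0)\Big)^2
\le4\sum_{j>2m}(e/8)^j=O(n^{-2}).
\]
So $\bar M_0$ and $\bar M_1$ are within $O(1/n)$.

\smallskip
[c] \emph{Conditioning on $X$.} Let $e_i(X)$ be the posterior mean of $2\sqrt n\,h(t)$ under the prior $\mu_i$. The variable $2\sqrt n\,h(t)$ lies in $[0,C\sqrt{wL}]$. By Taylor's formula, a location mixture of unit normals differs from the unit normal with the same mean by at most $C$ times the variance of the mixing law. Up to $O(wL)$, the null and alternative mixtures are therefore
\[
\bar M_0(dX)\,N(-e_0(X),1)\qquad\mbox{and}\qquad\bar M_0(dX)\,N(2\delta-e_1(X),1).
\]
For two unit normals whose means differ by $\Delta>0$, the Neyman-Pearson lemma bounds power minus $\lambda$ times size by
\[
H(\Delta)=\Phi\Big(\frac\Delta2-\frac{\ln\lambda}\Delta\Big)-\lambda\,\Phi\Big(-\frac\Delta2-\frac{\ln\lambda}\Delta\Big).
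\]
This function is smooth, with $H(2\delta)=\Phi(2\delta-z_\alpha)-\lambda\alpha$ and $H'(2\delta)=\Phi'(z_\alpha-2\delta)>0$. Apply the bound given $X$ and integrate. By [b], $\int(e_1-e_0)\,d\bar M_0=2\sqrt n\,g+O(1/n)$, so that
\[
\int H(2\delta-e_1+e_0)\,d\bar M_0=H(2\delta)-2H'(2\delta)\sqrt n\,g+O(wL).
\]
Collecting the errors gives the result. \qed
\end{named}

\begin{lemma}\label{priors}
For $m$ large there are two pairs of probabilities, each with equal moments up to order $2m$, as follows.
\begin{itemize}
\item[(i)] $\mu_0,\mu_1$ are carried by $[-1,1]$, $|t|\ge1/(2m)$ on the support of $\mu_1$, and $\int|t|\,d(\mu_1-\mu_0)\ge1/(10m)$.
\item[(ii)] $\mu_0',\mu_1'$ are carried by $[-2,2]$, and $\int t|t|\,d(\mu'_1-\mu'_0)\ge1/(10m)^2$.
\end{itemize}
\end{lemma}

\begin{named}{Proof of lemma \ref{priors}:}
The Fej\'er kernel $k(\theta)=\sin^2(m\theta)/(m\sin^2\theta)$ is a nonnegative trigonometric polynomial of degree $2m-2$ with mean one. Let $\theta_j=j\pi/(2m)$ for $0\le j<4m$, and let $s=\pi/(4m)$. Let $\mu_i$ put mass $k(\theta)/(4m)$ at $\sin\theta$ for each $\theta=\theta_j+is$. Averaging over either grid integrates trigonometric polynomials of degree below $4m$ exactly. So the $\mu_i$ are probabilities with equal moments up to order $2m$. Their nonzero support points have modulus at least $\sin s\ge1/(2m)$, and $\mu_1$ does not charge zero.

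Now $\sin^2(m\theta_j)$ is one for odd $j$ and zero for even $j$, while $\sin^2(m(\theta_j+s))=1/2$. Hence
\[
\int|t|\,d(\mu_1-\mu_0)=\frac1{2m^2}\sum_{j<2m,\ j\ \mathrm{odd}}\Big[\frac1{2\sin(\theta_j-s)}+\frac1{2\sin(\theta_j+s)}-\frac1{\sin\theta_j}\Big].
\]
Every term is nonnegative, by convexity of $1/\sin$ on $(0,\pi)$. The first is asymptotic to $2m/(3\pi)>m/5$. This proves (i).

For (ii), let $a=1/(10m)$. Let $\mu_1'$ be the even mixture of $\mu_1$ shifted by $a$ and $\mu_0$ shifted by $-a$, and define $\mu_0'$ with the opposite shifts. The moments still agree. The function $(t+a)|t+a|-(t-a)|t-a|$ equals $4a|t|$ for $|t|\ge a$ and $2a^2$ at zero. So the required difference is at least $(4a^2-2a^2)/2=a^2$. \qed
\end{named}

\begin{named}{Proof of theorem \ref{filter}:}
We have $|D'|\le4\delta/\sqrt n+2^{-\gamma}+\gamma2^{-1-\gamma}\le4/5$ for $n$ large, so the density lies in $[1/5,9/5]$. Condition (\ref{margin}) holds at $y_0=1/2$ with constant $3/16$. Outside $[1/4,3/4]$, $D(y)\le-c\min(y,1-y)$.

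Let $F_n$ be the empirical distribution function and $X=\sqrt n(F_n(1/2)-1/2)$. We work on the event that (\ref{vc}) holds for all intervals. For $y\in[1/4,3/4]$,
\[
\sqrt n(F_n(y)-y)\le X+\sup_{x\ge0}\big\{C\sqrt{xL}+CL/\sqrt n-c_0\sqrt n\,x^\gamma\big\}\le X+CL^2r_n .
\]
For the other $y$, the same argument from the nearest endpoint gives the bound $CL/\sqrt n$. Complements of intervals contribute nothing positive. Hence
\begin{equation}\label{That}
\hat T_n\le\max\{X+CL^2r_n,\ CL/\sqrt n\}.
\end{equation}

Write $Y_{(i)}$ for the order statistics. The filter always retains $(Y_{(i)},1]$ with $i=\lfloor nh_n\rfloor$. By the central limit theorem for this set alone, $c_*^\alpha\ge c\sqrt{h_n}$, which dominates $L/\sqrt n$. So rejection implies $X\ge-CL^2r_n$.

Let $\rho=h_n^\eta/6$. In case of rejection, for $|y-1/2|\le6\rho$,
\[
F_n(y)-y\ge\frac X{\sqrt n}-C\sqrt{\frac{\rho L}n}-\frac{CL}n-\frac\delta{\sqrt n}-\frac{h_n}4\ge-h_n .
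\]
Here we used $\sqrt{\rho L/n}=o(h_n)$, which follows from $h_n\ge n^{-1/2}$. Let $j=\lfloor n(1/2-\rho)\rfloor$. As the density is at least $1/5$ and $\sqrt{L/n}=o(\rho)$, both $Y_{(j)}$ and $Y_{(n-j)}$ lie within $6\rho$ of $1/2$. So, in case of rejection, the filter retains $[0,Y_{(j)}]$ and $[0,Y_{(n-j)}]$.

The bootstrap process at these two sets is a normalized sum of i.i.d.\ vectors in $\mathbb R^2$ whose standardized third moment is $O(\rho^{-1/2})$. By the Berry-Esseen theorem for convex sets (Bentkus, 2005), we may replace it by a normal vector $(G_1,G_2)$ with the same covariance, at the cost of an error $O((n\rho)^{-1/2})=o(\sqrt\rho)$. The two coordinates have equal variances. So $(G_1+G_2)/2$ and $G_2-G_1$ are independent, with variances $1/4+O(\rho)$ and $2\rho(1+o(1))$. Writing $\max(G_1,G_2)=(G_1+G_2)/2+|G_2-G_1|/2$, we get, for any constant $c_1$,
\[
\Pr\big\{\max(G_1,G_2)>z_\alpha/2+c_1\sqrt\rho\big\}
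=\alpha+\Phi'(z_\alpha)\big(\E|G_2-G_1|-2c_1\sqrt\rho\big)+O(\rho).
\]
For $c_1$ small this exceeds $\alpha+c\sqrt\rho$. Thus $c_*^\alpha\ge z_\alpha/2+c_1\sqrt\rho$ whenever the test rejects. By (\ref{That}) and the Berry-Esseen theorem for $X$, the rejection probability is at most
\[
\Phi\big(2\delta-z_\alpha-2c_1\sqrt\rho+CL^2r_n\big)+O(n^{-1/2}).
\]
The result follows, since $\sqrt\rho\ge cn^{-\eta/4}$ dominates $L^2r_n$. \qed
\end{named}

\begin{named}{Proof of theorem \ref{general}:}
Condition on the preliminary sample. With $\mathbb G_i=\sqrt m(P^{(i)}-P)$, the statistic equals $\sqrt{2m}\,D(A_2)+Z$, where
\[
Z=\mathbb G_1(A_1)/\sqrt2+\sqrt2\;\mathbb G_2\big(1_{A_2}-\tfrac121_{A_1}\big).
\]
By (\ref{vc}), $P(A_1\triangle A_2)\le3r_n$ outside an event of probability $n^{-2}$ determined by $P^{(1)}$.

Suppose $|D(A_1)|\le5r_n$. The first term of $Z$ then has variance $\sigma(A_1)^2/2+O(r_n)$. Outside the exceptional event, so does the second term, conditionally on $P^{(1)}$. Apply the Berry-Esseen theorem to the second term conditionally, and then to the first. This shows that the distribution function of $Z$ is uniformly within $O(r_n)$ of that of $N(0,\sigma(A_1)^2)$.

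Under the null hypothesis $D(A_2)\le0$. If $D(A_1)\ge-5r_n$, the rejection probability is thus at most $\alpha-cLr_n+Cr_n\le\alpha$. If $D(A_1)<-5r_n$, then $D(A_2)\le-r_n$ outside the exceptional event. As $\sqrt n\,r_n\to\infty$ and $\E Z^2\le C$, the rejection probability tends to zero uniformly. This proves the claim on size.

Under assumption~\ref{contact}, (\ref{erm}) and (\ref{prelim}) show that, with probability $1-O(n^{-2})$, the quantities $P(A_1\triangle A_0)$, $|D(A_1)|$ and $|v(A_1)-v(A_0)|$ are all $o(r_n)$. Then $\sigma(A_1)=\sigma(A_0)+o(r_n)$, and by (\ref{vc}) the set $A_0$ is eligible in step~2. A second use of (\ref{erm}) gives
\[
\sqrt{2m}\,D(A_2)\ge\delta-Cr_n-C\sqrt n\,(L/n)^{1/(2-\eta)}\ge\delta-CL^2r_n .
\]
The normal approximation for $Z$ completes the proof. \qed
\end{named}

\begin{named}{Proof of theorem \ref{sharp}:}
We describe the test and then bound its size and power. The signed measure it uses is constructed in lemma~\ref{signed}.

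\smallskip
[a] \emph{The test.} Do not reject if some interval of length $w_n$ contains more than $2Bnw_n$ observations. Call $P$ \emph{regular} if all intervals of length $w_n$ have probability at most $4Bw_n$. By (\ref{vc}), a law that is not regular passes this check with probability $O(n^{-2})$, and a law in $\mathcal P_n(\delta)$ fails it with probability $O(n^{-2})$. It is therefore enough to study the rest of the test, without the check, for regular $P$.

Let $n_0=nr_n$ and $n_1=n-\sqrt nL-n_0$. Use a Poisson number of observations with mean $n_0+n_1$, and do not reject if this number exceeds $n$. That event has probability $O(1/n)$ and can only lower the size. By random marking, we may thus work with independent Poisson processes $N_0$ and $N$ with intensities $n_0P$ and $n_1P$.

Let $y_1$ maximize $N_0[0,y]/n_0-y$ over $[1/4,3/4]$. Put
\[
W=n^{-\iota}r_n,\qquad a=y_1-W,\qquad b=y_1+W,\qquad I=[a,b]\cap[1/4,3/4].
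\]
By (\ref{prelim}), $W/w_n$ grows like a power of $n$, so $P(a,b]\le CW$ for regular $P$. For $P\in\mathcal P_n(\delta)$, (\ref{erm}) and (\ref{prelim}) give $y_0\in I$ with probability $1-O(n^{-2})$. From now on we condition on $N_0$.

Split the points of $N$ in $(a,b]$ at random into three independent processes $N_1,N_2,N_3$, each with intensity $(n_1/3)P$ on $(a,b]$. Lemma~\ref{signed} builds from $N_1$ and $N_2$ a signed measure $\Lambda$ on $I$ with total mass one. Define
\[
Q=\frac{(1-a)N[0,a]-aN(b,1]}{n_1},\qquad H(y)=\frac{N_3(a,y]-aN_3(a,b]}{n_1/3}-(y-a).
\]
A direct calculation gives $\E Q+\E H(y)=D(y)$. The test rejects when
\[
Z:=\sqrt{n_1}\,Q+V>z_\alpha\sqrt{a(1-a)}+\ell r_n,\qquad\mbox{where }V=\sqrt{n_1}\int H\,d\Lambda .
\]

[b] \emph{Mean and variance.} The objects $Q$, $H$ and $\Lambda$ are independent. By lemma~\ref{signed}(i), $\E Z=\sqrt{n_1}\,\E D(\hat y)$ for a random point $\hat y$ of $I$. Let $\bar D=\max_ID$, and let $\|\Lambda\|$ denote total variation. Since $\Lambda$ has mass one,
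\[
\big|V-\sqrt{n_1}(\bar D-\E Q)\big|\le\sqrt n\,\|\Lambda\|\Big(\sup_I|H-\E H|+\sup_{\mathrm{supp}\,\Lambda}(\bar D-D)\Big).
\]
Doob's inequality gives $n\,\E\sup_I|H-\E H|^2\le CW$. Together with parts (ii) and (iii) of lemma~\ref{signed}, this yields
\[
\mathrm{Var}\,V\le n^{o(1)}(WL+1/n)=o(r_n).
\]
Suppose $|D(a)|\le r_n$. Then $\sqrt{n_1}\,Q$ has variance
\[
s^2=(1-a)^2F(a)+a^2(1-F(b))=a(1-a)+O(r_n).
\]
Apply the Berry-Esseen theorem to $Q$ given $V$, and expand $\Phi$ to second order in $V-\E V$. The linear term has mean zero, so the rejection probability is
\begin{equation}\label{rej}
\Phi\Big(\frac{\E Z-z_\alpha\sqrt{a(1-a)}-\ell r_n}{s}\Big)+o(r_n).
\end{equation}

[c] \emph{Size.} Under the null hypothesis, $\E Z\le0$ and $D(a)\le0$. If $D(a)\ge-r_n$, then (\ref{rej}) is at most $\alpha$ for $n$ large, because $\ell\to\infty$. If $D(a)<-r_n$, then $\bar D\le-r_n+CW$, so $\E Z\to-\infty$ while $\mathrm{Var}\,Z$ stays bounded. The rejection probability then tends to zero uniformly.

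\smallskip
[d] \emph{Power.} Let $P\in\mathcal P_n(\delta)$ and $y_0\in I$. Then $|D(a)|\le\delta/\sqrt n+CW\le r_n$, and $a=y_0+o(r_n)$. By lemma~\ref{signed}(iv), $\E Z\ge\delta-C\ell^{10}r_n$. So (\ref{rej}) is at least $\beta(P)-C\ell^{10}r_n$. The last display of the theorem follows from theorem~\ref{lower}. \qed
\end{named}

\begin{lemma}\label{signed}
There is a finitely supported signed measure $\Lambda$ on $I$ with total mass one, computed from $N_1$, $N_2$ and auxiliary randomness, with the following properties, uniformly over regular $P$.
\begin{itemize}
\item[(i)] $\E[\Lambda\mid N_1]$ is a probability measure. Let $\hat y$ have this law given $N_1$.
\item[(ii)] $\E[\,\|\Lambda\|^2\mid N_1]\le n^{o(1)}$ for every value of $N_1$.
\item[(iii)] Outside an event of probability $n^{-2}$ determined by $N_1$, we have $\bar D-D\le C\sqrt{WL/n}$ on the support of $\Lambda$.
\item[(iv)] If $P\in\mathcal P_n(\delta)$ and $y_0\in I$, then $\E[D(y_0)-D(\hat y)]\le C\ell^{10}\varepsilon_n$.
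\end{itemize}
\end{lemma}

\begin{named}{Proof of lemma \ref{signed}:}
We first define $\hat y$ by an ideal search that has noisy access to the unknown function $D$. We then simulate this search.

\smallskip
[a] \emph{The noise.} Let $q=\lceil2\ell\rceil$ and $\xi=2q\zeta$, where $\zeta$ has density proportional to $(\sin x/x)^{2q}$. The characteristic function $\varphi$ of $\xi$ is real and vanishes outside $[-1,1]$. The normalizing integral is at least $q^{-1/2}$, by restriction to $|x|\le q^{-1/2}$. Bounding the integrand by $x^{-2q}$ for $|x|>e$ gives
\[
\Pr(|\xi|>2eq)\le6e^{-2q}\le6L^{-4}.
\]
Let $\Psi$ be the distribution function of $\xi$.

\smallskip
[b] \emph{The ideal search.} Let $\hat D(y)=3N_1(a,y]/n_1-y$, and let $z_0$ maximize $\hat D$ on $I$. Put
\[
u_s=2^{-s}L^2w_n,\qquad\tau_s=\ell^3\sqrt{u_s/(nL)} .
\]
The search has stages $s=0,\ldots,S-1$, namely those with $u_s\ge\ell^{10}w_n$. Let $k$ be the largest integer with $2^k\le L/\ell^3$. For $n$ large, $1\le S\le3\ell$ and $1\le k\le2\ell$.

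At stage $s$, divide $J_s=[z_s-u_s,z_s+u_s]\cap I$ into $2^k$ closed cells of equal length. In each cell take a maximizer of $\hat D$ as a candidate. Run a knockout tournament of $k$ rounds, pairing neighboring survivors in each round. When $y\le y'$ meet, $y'$ wins if $D(y')-D(y)+\tau_s\xi>0$, with a fresh copy of $\xi$. Call the winner of the tournament $z_{s+1}$. At the end, put $\hat y=z_S$ if $\hat D(z_S)\ge\hat D(z_0)-L^3\varepsilon_n$, and $\hat y=z_0$ otherwise.

The total number of matches is $M\le3L/\ell^2$. Given $N_1$, the list $\omega\in\{0,1\}^M$ of their results determines all the pairings and the output $\hat y(\omega)$.

\smallskip
[c] \emph{Simulating one match.} Split $N_2$ at random into $Sk$ independent processes, one for each round of each stage. Each has intensity $n_2P$ on $(a,b]$, with $n_2\ge n/(20\ell^2)$. In a match between $y\le y'$ at stage $s$, write $p=P(y,y']$ and $\tau=\tau_s$. By Fourier inversion, $y'$ wins with probability
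\[
\Psi\Big(\frac{p-(y'-y)}\tau\Big)=\frac12+\frac1\pi\int_0^1\varphi(x)\,\mathrm{Im}\big[e^{ixp/\tau}e^{-ix(y'-y)/\tau}\big]\frac{dx}x .
\]
Let $X$ be the number of points in $(y,y']$ of the process assigned to this round. Define $\hat\Psi$ by replacing $e^{ixp/\tau}$ in the display with $(1+ix/(n_2\tau))^X$. Since $X$ is Poisson with mean $n_2p$, this variable has expectation $e^{ixp/\tau}$.

After the replacement, the bracket has modulus at most $(1+(n_2\tau)^{-2})^{X/2}$, and an argument of absolute value at most $x(1+X/n_2)/\tau$. Using $|\sin\theta|\le\min(1,|\theta|)$, we find
\[
|\hat\Psi|+|1-\hat\Psi|\le C\big(1+(n_2\tau)^{-2}\big)^{X/2}\Big(1+\ln\frac{1+X/n_2}\tau\Big).
\]
The same bound justifies Fubini's theorem, so $\hat\Psi$ is unbiased for the winning probability. Since $n_2\tau\ge1$ for $n$ large, the Cauchy-Schwarz inequality gives
\begin{equation}\label{match}
\E\big(|\hat\Psi|+|1-\hat\Psi|\big)^2\le CL^2\exp\big(2p/(n_2\tau^2)\big).
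\end{equation}

[d] \emph{Proof of (i) and (ii).} For each list $\omega$, let $\pi(\omega)$ be the product over its matches of $\hat\Psi$ or $1-\hat\Psi$, according to the result recorded in $\omega$. Let $\Lambda$ put weight $\pi(\omega)$ at $\hat y(\omega)$. Summing over the results from the last match to the first shows that the weights add up to one.

Fix $N_1$ and $\omega$. Matches in the same round use disjoint intervals, and different rounds use independent processes. So the factors of $\pi(\omega)$ are independent, and $\E[\pi(\omega)\mid N_1]$ is the probability of $\omega$ in the ideal search. This proves (i).

In a round of stage $s$, the probabilities $p$ add up to at most $P(J_s)\le Cu_s$, by regularity. Also $u_s/(n_2\tau_s^2)\le20L/\ell^4$, and there are at most $6\ell^2$ rounds in all. By (\ref{match}) and Minkowski's inequality,
\[
\E[\,\|\Lambda\|^2\mid N_1]\le4^M(CL^2)^M\exp(CL/\ell^2)\le\exp(CL/\ell)=n^{o(1)}.
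\]

[e] \emph{Proof of (iii).} Let $E$ be the event that (\ref{vc}) holds for $N_1$ and all subintervals of $(a,b]$. On $E$, the increments of $\hat D$ and $D$ over $I$ differ by at most $C\sqrt{WL/n}$. Every possible output satisfies $\hat D(\hat y(\omega))\ge\max_I\hat D-L^3\varepsilon_n$, and $L^3\varepsilon_n\le\sqrt{WL/n}$ for $n$ large. This proves (iii).

\smallskip
[f] \emph{Proof of (iv).} Call $D(y_0)-D(y)$ the shortfall of $y$. On $E$, (\ref{erm}) gives
\[
|z_0-y_0|\le Cw_nL^{2\eta/(2-\eta)}\le u_0 .
\]
So $y_0\in J_0$, and all the $z_s$ are within $3u_0$ of $y_0$. On that range, the increments of $\hat D$ and $D$ differ by at most $C\sqrt{u_0L/n}=CL^2\varepsilon_n$. Two facts follow on $E$. The shortfall of $\hat y$ never exceeds $2L^3\varepsilon_n$. And $\hat y=z_S$ whenever the shortfall of $z_S$ is at most $L^2\varepsilon_n$.

The cells of stage $s$ have length at most $4u_s\ell^3/L$. Let $E'$ be the event that all $M$ noise variables are at most $2eq$ in absolute value and that, for every $s$,
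\[
\sup_{y\in I,\ |y-y_0|\le4u_s\ell^3/L}\big|(\hat D-D)(y)-(\hat D-D)(y_0)\big|\le\tau_s .
\]
The increments here have variance at most $Cu_s\ell^3/(nL)=C\tau_s^2/\ell^3$, and $n\tau_s$ grows like a power of $n$. Bernstein's maximal inequality and [a] give $\Pr(E')\ge1-CL^{-3}$.

Suppose that $E$ and $E'$ hold and that $y_0\in J_s$. The candidate from the cell containing $y_0$ has shortfall at most $\tau_s$. Each round increases the smallest shortfall among the survivors by at most $2eq\tau_s$. Hence $z_{s+1}$ has shortfall at most
\begin{equation}\label{stage}
C\ell^2\tau_s=C\ell^5(u_s/w_n)^{1/2}\,\varepsilon_n .
\end{equation}
Since $u_s/w_n\ge\ell^{10}$ and $\gamma>1$, this is less than $c_0(u_s/2)^\gamma=c_0(u_s/2w_n)^\gamma\varepsilon_n$ for $n$ large. By (\ref{margin}), $|z_{s+1}-y_0|\le u_{s+1}$. By induction, $y_0\in J_s$ at every stage.

At the last stage $u_s<2\ell^{10}w_n$, so (\ref{stage}) is at most $C\ell^{10}\varepsilon_n$, and $\hat y=z_S$. Altogether,
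\[
\E[D(y_0)-D(\hat y)]\le C\ell^{10}\varepsilon_n+CL^{-3}\cdot2L^3\varepsilon_n+Cn^{-2}\le C\ell^{10}\varepsilon_n ,
\]
which proves (iv). \qed
\end{named}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item Andrews, D. W. K., and Shi, X. (2013). Inference based on conditional moment inequalities. \emph{Econometrica}, 81, 609--666.
\item Andrews, D. W. K., and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica}, 78, 119--157.
\item Armstrong, T. B. (2015). Asymptotically exact inference in conditional moment inequality models. \emph{Journal of Econometrics}, 186, 51--65.
\item Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. \emph{Theory of Probability and Its Applications}, 49, 311--323.
\item Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 323--375.
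\item Bugni, F. A. (2010). Bootstrap inference in partially identified models defined by moment inequalities: coverage of the identified set. \emph{Econometrica}, 78, 735--753.
\item Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 1012--1041.
\item Chernozhukov, V., Chetverikov, D., and Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. \emph{Review of Economic Studies}, 86, 1867--1900.
\item Chernozhukov, V., Lee, S., and Rosen, A. M. (2013). Intersection bounds: estimation and inference. \emph{Econometrica}, 81, 667--737.
\item Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory}, 34, 186--227.
\item Daniels, H. E., and Skyrme, T. H. R. (1985). The maximum of a random walk whose mean path has a maximum. \emph{Advances in Applied Probability}, 17, 85--99.
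\item Galichon, A., and Henry, M. (2009). A test of non-identifying restrictions and confidence regions for partially identified parameters. \emph{Journal of Econometrics}, 152, 186--196. arXiv:2102.04151.
\item Hirano, K., and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica}, 80, 1769--1790.
\item Hodges, J. L., and Lehmann, E. L. (1970). Deficiency. \emph{Annals of Mathematical Statistics}, 41, 783--801.
\item Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory}, 61, 2835--2885.
\item Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
\item Kim, J., and Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics}, 18, 191--219.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.
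\item Linton, O., Song, K., and Whang, Y.-J. (2010). An improved bootstrap test of stochastic dominance. \emph{Journal of Econometrics}, 154, 186--202.
\item Luedtke, A. R., and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44, 713--742.
\item Mammen, E., and Tsybakov, A. B. (1999). Smooth discrimination analysis. \emph{Annals of Statistics}, 27, 1808--1829.
\item Stefanski, L. A., and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics}, 21, 169--184.
\item Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62, 3702--3720.
\end{list}

\end{document}
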